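# Polynomially many pivots suffice when bases may be nearly feasible

Claude

*Autonomous unpublished manuscript*

**Abstract:** The polynomial Hirsch question asks whether two feasible bases of a linear program are always joined by polynomially many pivots through feasible bases. A variant of the improved primal simplex (IPS) avoids this question by jumping between extreme points that need not be adjacent. We show that single pivots are enough once a small feasibility tolerance is allowed.

Take any linear program in standard form with $m$ rows, two feasible bases with solutions $x$ and $x'$, and $\epsilon\in(0,1]$. We prove that the bases are joined by $O(m^{25}/\epsilon^{8})$ pivots whose basic solutions all satisfy $z\ge-\epsilon(x+x')$. The data are not perturbed, and no condition number enters the bound. If the feasible set is bounded, an optimal basis can be reached in $O(m^{19}/\epsilon^{10})$ nearly monotone pivots: each variable stays at least $-\epsilon$ times its maximum, and the objective never exceeds an earlier value by more than $\epsilon$ times the initial gap. These are existence results. They give no pivot rule and leave the case $\epsilon=0$ open.

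**Keywords:** Linear programming, simplex, degeneracy, feasibility tolerance, polynomial Hirsch conjecture

## 1 Introduction

We study the linear program

$$(\mathcal{LP}):\qquad \min\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge 0,$$

where $A$ is a real $m\times n$ matrix of rank $m\geq 1$. A *basis* is a set of $m$ independent columns. Its *basic solution* is the solution of $Ax=b$ supported on these columns. A *pivot* passes from one basis to another by exchanging one column.

Any two bases are joined by at most $m$ pivots if the intermediate solutions are unrestricted. The primal simplex requires these solutions to be feasible, and no polynomial bound is then known.

### 1.1 Degeneracy and small steps

Emine, Soumis and El Hallaoui (2021) distinguish two obstacles. The first is degeneracy. IPS (Elhallaoui et al., 2011) handles it with an auxiliary linear program, the complementary problem, which returns an improving edge. Given an improving direction, linearly many degenerate pivots suffice to leave an extreme point (Kukharenko and Sanità, 2024).

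The second obstacle is a cluster of extreme points that are distinct but very close. The general bounds on the length of an edge path are only quasi-polynomial (Kalai and Kleitman, 1992; Todd, 2014; Liu, Ge and Ye, 2026). Polynomial bounds are known in terms of numerical parameters. These include subdeterminants (Bonifas et al., 2014), the width of normal cones (Dadush and Hähnle, 2016), and the ratio of the largest to the smallest positive entry of a basic feasible solution (Kitahara and Mizuno, 2013). Such parameters can be arbitrarily bad. The recent strongly polynomial algorithms for linear programming (see Li, Tang and Fang, 2026) do not follow edge paths.

### 1.2 Jumps, perturbations and tolerances

One way to obtain a polynomial bound is to allow larger moves. Emine et al. (2021) reweight the complementary problem so that small variables cannot block the step, and they bound the number of directions needed for an $\epsilon$-approximation. Each of their iterations may change many columns of the basis. Short paths also exist along circuit directions (Natura, 2026) and in extended formulations (Kaibel and Kukharenko, 2024). None of these paths consists of pivots of the original program.

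A second way is to perturb the data (Spielman and Teng, 2004). Perturbing the right-hand side gives bounds that depend on the roundness or mean width of the feasible set, for endpoints specified independently of the perturbation (Kelner and Spielman, 2006; Bach et al., 2025). The bases visited are feasible for the perturbed program. Their basic solutions in the original program can be arbitrarily infeasible, as Section 6 illustrates.

Simplex codes use a third relaxation: they accept a basis whose solution violates the bounds slightly (Harris, 1973; Gill et al., 1989). This is the relaxation considered here.

### 1.3 Contribution and organization of the paper

We prove that the polynomial Hirsch bound holds for every linear program under any inverse-polynomial relative tolerance.

- Two feasible bases with solutions $x,x'$ are joined by $O(m^{25}/\epsilon^8)$ pivots through basic solutions $z\ge-\epsilon(x+x')$ (Theorem 1). No boundedness, nondegeneracy or rationality is assumed.
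- For a bounded feasible set, with the tolerance measured against the range of each variable, a polynomial sequence leading to an optimal basis can also be made monotone up to $\epsilon$ times the initial gap (Theorem 2).

To our knowledge, these are the first bounds polynomial in $m$ and $1/\epsilon$ for pivots through nearly feasible bases of an arbitrary unperturbed program. We have not tried to optimize the exponents.

The proof starts from a parametric path in the sense of Gass and Saaty (1955). Such paths can be exponentially long (see Black and Xue, 2026). We replace the path by polynomially many jumps between extreme points and then unroll each jump into pivots.

The unrolling combines a coupling theorem of Lyons (2003) with a second-moment calculation familiar from volume sampling (Avron and Boutsidis, 2013). It needs the region of Macbeath (1952) at the midpoint of the jump to be almost one-dimensional. We obtain this property from a random cost, by an argument in the spirit of the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987). A qualitative precedent is the work of Larman and Rogers (1971) on paths in the one-skeleton of a convex body.

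Section 2 sets up the framework, and Section 3 introduces a parametric complementary problem. Section 4 contains the main estimates, from which Section 5 derives the theorems. Section 6 gives two examples.

## 2 Generic framework

We write $A_E$ for the submatrix with columns in $E$, and $\mathbf 1$ for the all-ones vector. Absolute values, maxima and inequalities of vectors are componentwise. The feasible set is denoted by $X$.

### 2.1 Basic points and walks

A *basic point* is a solution $z$ of $Az=b$, of any sign, whose support indexes independent columns. It has at most $m$ nonzero entries. Two basic points are *neighbors* if the columns in the union of their supports have a kernel of dimension at most one. Adjacent extreme points of $X$ are neighbors. A *walk* is a sequence of basic points in which consecutive points are neighbors.

The following lemma lets us work with walks and ignore degenerate pivots.

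**Lemma 1** *Let $z^0,\dots,z^N$ be a walk, and let $B,B'$ be bases with solutions $z^0,z^N$. There is a sequence of at most $(m+1)(N+1)$ pivots from $B$ to $B'$ whose basic solutions are $z^0,\dots,z^N$, in this order and up to repetitions.*

**Proof.** The bases with solution $z$ are those containing $\operatorname{supp}z$. By the exchange property, any two of them are joined by at most $m$ pivots that keep their common columns. These pivots do not change the solution.

Let $z\neq z'$ be neighbors. Extend the union of their supports to a set $J$ of $m+1$ columns of rank $m$. The kernel of $A_J$ is spanned by $z'-z$. Neither support contains the other, since their union is dependent. Choose $j\in\operatorname{supp}z'\setminus\operatorname{supp}z$ and $j'\in\operatorname{supp}z\setminus\operatorname{supp}z'$. Then $J\setminus\{j\}$ and $J\setminus\{j'\}$ are bases with solutions $z$ and $z'$, and they differ by one pivot. In total we use at most $m(N+1)+N$ pivots. $\square$

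### 2.2 Complementary problem

Let $x^0$ be an extreme point with support $\mathcal P$, and put

$$g(x):=\sum_{j\notin\mathcal P}x_j .$$

This function is nonnegative on $X$, and $x^0$ is its only zero there. Apart from the separate treatment of compatible columns, the complementary problem of IPS is

$$\min\ \{c^Td:\ Ad=0,\ \ d_j\ge0\ (j\notin\mathcal P),\ \ g(d)\le1\}.$$

The last inequality is the normalization constraint.

## 3 Parametric formulation of the complementary problem

We make three changes to this problem. We keep the sign constraints of the positive variables, let the right-hand side of the normalization constraint vary, and add a random term to the cost. The random term only serves to select a path. The data $A$ and $b$, and hence all basic solutions, are unchanged.

In Sections 3 and 4, $A$ has $m$ rows and $n\le2m$ columns, and it need not have full rank. We are given $\epsilon\in(0,1]$, an extreme point $x^0$, a vector $\bar c\ge0$, and numbers $R\ge1$ and $\Gamma>0$ such that:

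- **(A1)** $(\bar c+\mathbf 1)^Tx^0\le\Gamma$;
- **(A2)** every $x\in X$ with $\bar c^Tx\le\Gamma+1$ lies in $[0,R]^n$.

Section 5 reaches this setting by deleting and scaling columns. We use the parameters

$$K:=2m^{3/2},\qquad L:=\frac{8mK}{\epsilon},\qquad M:=10RKL,$$

$$\alpha:=\frac{\epsilon^2}{4RLM},\qquad \delta:=\frac{\alpha^2}{2^{16}m^2R^2(\Gamma+3R)} .$$

They satisfy $\delta(M+1)\le1$ and

$$\frac{\Gamma}{\delta}=O\!\left(\frac{m^{15}R^6\,\Gamma(\Gamma+R)}{\epsilon^{8}}\right).\tag{1}$$

Let $\xi$ be uniform in $[0,1]^n$ and let $\hat c:=\bar c+\xi$. For $\gamma\ge0$, the parametric complementary problem is

$$(\mathcal{PCP}_\gamma):\qquad \varphi(\gamma):=\min\ \{\hat c^Tx:\ x\in X,\ g(x)\le\gamma\}.$$

Its set of nearly optimal solutions is

$$S(\gamma):=\{x\in X:\ g(x)\le\gamma,\ \ \hat c^Tx\le\varphi(\gamma)+\delta\}.$$

By (A1), $0\le\varphi(\gamma)\le\Gamma$. By (A2), $S(\gamma)\subseteq[0,R]^n$. In particular, $S(\gamma)$ is constant for $\gamma\ge nR$.

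We call a convex set *thin* if none of its projections onto two coordinates contains a triangle of area at least $\alpha/2$.

We call $\xi$ *generic* if $\hat c^Th\neq0$ for every $h$ in the following finite list. The list has one direction vector for each edge of $X$. It also has, for each two-dimensional face, one nonzero vector $h$ parallel to that face with $g(h)=0$. Almost every $\xi$ is generic.

Finally, for $y\ge0$ and $h$ supported in $\operatorname{supp}y$, define

$$\|h\|_y:=\max_{j\in\operatorname{supp}y}\ |h_j|/y_j .$$

Like the normalization of Emine et al. (2021), this norm weights a variable by the inverse of its value. If $y\in X$, $Ah=0$ and $\|h\|_y\le1$, then both $y+h$ and $y-h$ are feasible.

## 4 Theoretical results

We first show that any two basic points are joined by a short walk that is bounded relative to its endpoints. We use the following published result.

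Let $E$ be a finite set and let $H\subseteq\mathbb R^E$ be the row space of a matrix $D$ with $r$ independent rows. The *determinantal measure* of $H$ gives each $r$-subset $I\subseteq E$ the probability $\det(D_I)^2/\det(DD^T)$.

**Coupling theorem** (Lyons, 2003, Theorem 6.2, together with Strassen, 1965). *If $H\subseteq H'$ are subspaces of $\mathbb R^E$, then their determinantal measures have a coupling $(I,I')$ with $I\subseteq I'$.*

**Lemma 2** *Any two basic points $z,z'$ are joined by a walk of at most $2m$ steps whose points satisfy $|z^k|\le K\max(|z|,|z'|)$.*

**Proof.** If $b=0$, then $z=z'=0$, so assume $b\ne0$. Keep only the columns in the union $U$ of the two supports. Scale them so that $\max(|z|,|z'|)=\mathbf 1$.

Start from $E_0=\operatorname{supp}z$ and add the other elements of $U$ one at a time. Then remove the elements outside $\operatorname{supp}z'$ one at a time. This gives sets $E_0,\dots,E_N$ with $N\le2m$, each containing $\operatorname{supp}z$ or $\operatorname{supp}z'$.

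Let $H_k$ be the row space of $A_{E_k}$, and let $I_k$ follow its determinantal measure. Then $I_k$ is a maximal independent subset of $E_k$, so it supports a unique solution $z^k$ of $Ax=b$. We always have $z^0=z$ and $z^N=z'$.

Suppose that $E_{k+1}=E_k\cup\{j\}$. Then $H_{k+1}\subseteq H_k\oplus\mathbb R e_j$, and the determinantal measure of the latter space is the law of $I_k\cup\{j\}$. We can therefore couple the two sets so that $I_{k+1}\subseteq I_k\cup\{j\}$, which makes $z^k$ and $z^{k+1}$ neighbors. A removal is symmetric. Composing these couplings as a Markov chain gives a random walk from $z$ to $z'$.

Fix $k$, and write the system $A_{E_k}x=b$ as $Dx=\beta$ with $r$ independent rows. For each $i\in E_k$, Cramer's rule and the Cauchy–Binet formula give

$$
\begin{aligned}
\mathbb E\big[(z^k_i)^2\big]
&\le\frac{\sum_{|J|=r-1}\det[D_J\ \ \beta]^2}{\det(DD^T)}\\
&=\frac{\det(DD^T+\beta\beta^T)-\det(DD^T)}{\det(DD^T)}
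=\beta^T(DD^T)^{-1}\beta .
\end{aligned}
$$

The last quantity is the least squared Euclidean norm of a solution of $Dx=\beta$. It is at most $m$, because $z$ or $z'$ is a solution.

Summing over $0<k<N$ and $i\in U$ gives an expectation of at most $4m^3=K^2$. Some outcome therefore has $|z_i^k|\le K$ for all $i$ and $k$. $\square$

The walk of Lemma 2 can be far from feasible. The next proposition repairs it when all directions of bounded relative size are nearly parallel.

**Proposition 1** *Let $x,x'\in[0,R]^n$ be distinct extreme points and let $y=(x+x')/2$. Suppose that*

$$|h_ih'_j-h_jh'_i|\le\alpha\,\|h\|_y\|h'\|_y\tag{2}$$

*for all $i,j$ and all $h,h'\in\ker A$ supported in $\operatorname{supp}y$. Then $x$ and $x'$ are joined by a walk of at most $4m+2$ steps whose points are supported in $\operatorname{supp}y$ and satisfy*

$$z\ge-\epsilon\mathbf 1,\qquad\|z\|_\infty\le3R,\qquad\|z-y\|_y\le M.\tag{3}$$

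**Proof.** Take the walk of Lemma 2. Its points satisfy $\|z\|_y\le2K$, and hence $\|z-y\|_y\le3K\le M$. Call a step *long* if its $\ell_\infty$ length exceeds $\epsilon/(2m)$. If no step is long, every point is within $\epsilon$ of $x$, and (3) holds.

Otherwise, let $u$ be the start of the first long step and $u'$ the end of the last one. The points up to $u$ are within $\epsilon$ of $x$, and the points from $u'$ on are within $\epsilon$ of $x'$. They all satisfy (3), so it remains to join $u$ to $u'$.

Let $d,d'$ be the directions of these two long steps, scaled to have $\ell_\infty$ norm one. Then

$$\|d\|_y,\ \|d'\|_y\le 4K\cdot\frac{2m}{\epsilon}=L .$$

Change the sign of $d$ if necessary so that $d_i=-1$ for some $i$.

*Choosing a variable to hold at zero.* Put $\tau=\epsilon/(2R)$. Among the indices $l$ with $d_l\le-\tau$, let $j$ minimize $y_l/|d_l|$, and let $t$ be the minimum. Then $t\le y_i\le R$.

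Consider $p:=y+td$. Its coordinates with $d_l\le-\tau$ are nonnegative, and the others are at least $-\tau t$. Hence

$$p_j=0,\qquad p\ge-\tfrac\epsilon2\mathbf 1,\qquad\|p\|_\infty\le2R,\qquad\|p-y\|_y\le RL.\tag{4}$$

Let $h\in\ker A$ be supported in $\operatorname{supp}y$ with $\|h\|_y\le M$. By (2), for every $l$,

$$|h_ld_j-h_jd_l|\le\alpha LM=\tau\epsilon/2 .$$

Apply this once with an index $l$ maximizing $|h_l|$, and once with $l=i$. Since $|d_l|\le1$, $|d_i|=1$ and $|d_j|\ge\tau$, we obtain

$$\Big|\,|h_j/d_j|-\|h\|_\infty\Big|\le\epsilon/2.\tag{5}$$

*Moving to the hyperplane $x_j=0$.* Inequality (5) with $h=d'$ gives $|d'_j|\ge|d_j|/2$. With $h=u-y$, for which $\|h\|_\infty\le2R$, it gives

$$|u_j/d_j|\le t+2R+\tfrac12\le4R .$$

The same bound holds for $u'$. Define

$$q:=u-\frac{u_j}{d_j}\,d,\qquad q':=u'-\frac{u'_j}{d'_j}\,d' .$$

Both multipliers are at most $8R$ in absolute value. Therefore

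$$q_j=q'_j=0,\qquad\|q\|_y,\ \|q'\|_y\le2K+8RL\le9RL .$$

The columns used by the first long step have a kernel spanned by $d$. Since $d_j\ne0$, they become independent when column $j$ is removed. Thus $q$ is a basic point and a neighbor of $u$. In the same way, $q'$ is a basic point and a neighbor of $u'$.

*Walking inside the hyperplane.* Join $q$ to $q'$ by Lemma 2. Every point $z$ of this walk has $z_j=0$ and $\|z\|_y\le9RKL$. Hence both $\|z-y\|_y$ and $\|z-p\|_y$ are at most $9RKL+1+RL\le M$.

Inequality (5) with $h=z-p$ now gives $\|z-p\|_\infty\le\epsilon/2$. Together with (4), this proves (3). The complete walk has at most $2m+2+2m$ steps. $\square$

To apply Proposition 1, we need the sets $S(\gamma)$ to be thin for all $\gamma$ simultaneously. The proof uses the fact that the feasible sets of the problems $(\mathcal{PCP}_\gamma)$ are nested.

**Proposition 2** *With probability at least $3/4$, the set $S(\gamma)$ is thin for every $\gamma\ge0$.*

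**Proof.** Fix $i<j$, and fix all entries of $\xi$ except $\theta=(\xi_i,\xi_j)\in[0,1]^2$. Write $\varphi_\theta$ and $S_\theta$ to show the dependence on $\theta$, and put $\pi(x)=(x_i,x_j)$.

A *witness* is a triple $(\theta,\gamma,T)$, where $0\le\gamma\le nR$ and $T\subseteq\pi(S_\theta(\gamma))$ is a triangle of area at least $\alpha/2$. Since $\varphi_\theta(\gamma)$ is continuous in $(\theta,\gamma)$, the witnesses form a compact set. We bound the area of the set $W$ of those $\theta$ that have a witness.

Call $q$ *central* in $T$ if its three barycentric coordinates are at least $1/4$. The central points fill one sixteenth of $T$, so they have area at least $\alpha/32$.

Fix $q\in[0,R]^2$ and consider the witnesses in which $q$ is central. To each of them assign the number

$$\mu:=\theta^Tq-\varphi_\theta(\gamma)\in[-\Gamma,2R].$$

Cover this range by at most $(\Gamma+3R)/\delta$ closed intervals of length $\delta$, and group the witnesses accordingly.

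In a nonempty group, let $(\theta,\gamma,T)$ have the least $\gamma$, and let $(\theta',\gamma',T')$ be any member. Every $x\in S_\theta(\gamma)$ satisfies $g(x)\le\gamma'$. Its cost is therefore at least $\varphi_{\theta'}(\gamma')$ under $\theta'$, and at most $\varphi_\theta(\gamma)+\delta$ under $\theta$. Subtracting gives

$$(\theta'-\theta)^T(\pi(x)-q)\ \ge\ \mu-\mu'-\delta\ \ge\ -2\delta .$$

Let $v_1,v_2,v_3$ be the vertices of $T$. The three numbers $(\theta'-\theta)^T(v_k-q)$ are at least $-2\delta$. Their average, weighted by the barycentric coordinates of $q$, is zero. Each of them is therefore at most $6\delta$, and

$$|(\theta'-\theta)^T(v_k-v_3)|\le8\delta\qquad(k=1,2).$$

Since $|\det(v_1-v_3,\,v_2-v_3)|\ge\alpha$, all the $\theta'$ of the group lie in a parallelogram of area at most $256\delta^2/\alpha$.

Sum over the groups and integrate over $q$. Every $\theta\in W$ is counted for a set of points $q$ of area at least $\alpha/32$. Thus

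$$\frac{\alpha}{32}\operatorname{area}(W)\le R^2\cdot\frac{\Gamma+3R}{\delta}\cdot\frac{256\delta^2}{\alpha}.$$

By the choice of $\delta$, this gives $\operatorname{area}(W)\le1/(8m^2)$. There are fewer than $2m^2$ pairs $i<j$, so a union bound completes the proof. $\square$

We now combine the two propositions along the parametric path.

**Proposition 3** *Suppose that $\xi$ is generic and every $S(\gamma)$ is thin. Then $\hat c$ has a unique minimizer $\hat x$ on $X$. There is a walk from $x^0$ to $\hat x$ of at most $(4m+3)(\Gamma/\delta+1)$ steps whose points satisfy*

$$z^k\ge-\epsilon\mathbf 1,\qquad\|z^k\|_\infty\le3R,\qquad-1\le\hat c^Tz^k\le\hat c^Tx^0+1,$$

*and $\hat c^Tz^l\le\hat c^Tz^k+2$ whenever $k\le l$.*

**Proof.** For $t\ge0$, the minimizers of $\hat c^Tx+tg(x)$ on $X$ have cost at most $\hat c^Tx^0$, so they form a bounded face. By genericity, this face has dimension at most one, and for $t=0$ it is a single point $\hat x$.

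The function $\varphi$ is convex, piecewise linear and eventually constant. Let $0=\gamma_0<\dots<\gamma_N$ be its breakpoints, with $\varphi$ constant from $\gamma_N$ on. If its slope on $[\gamma_k,\gamma_{k+1}]$ is $-t_k$, then the minimizers of $\hat c^Tx+t_kg(x)$ form an edge on which $g$ ranges over this interval. These edges form a path $x^0,\dots,x^N=\hat x$ with

$$g(x^k)=\gamma_k,\qquad\hat c^Tx^k=\varphi(\gamma_k).$$

The cost decreases along the path and stays in $[0,\Gamma]$. Group the extreme points of the path according to $\lfloor\hat c^Tx^k/\delta\rfloor$. This gives at most $\Gamma/\delta+1$ blocks of consecutive points. We keep the edges between blocks and replace the part of the path inside each block.

Consider a block with first point $x^k$ and last point $x^l$, where $k<l$, and let $y=(x^k+x^l)/2$. Choose $t>0$ so that

$$\psi(x):=\hat c^Tx+tg(x)$$

takes the same value at $x^k$ and $x^l$, and hence at $y$. We claim that

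$$\{x\in X:\ \psi(x)\le\psi(y)\}\subseteq S(\gamma_l).\tag{6}$$

The convex function $\varphi(\gamma)+t\gamma$ equals $\psi(y)$ at $\gamma_k$ and $\gamma_l$. Since these are breakpoints, it is strictly larger outside $[\gamma_k,\gamma_l]$. Every $x\in X$ satisfies $\psi(x)\ge\varphi(g(x))+tg(x)$. So $\psi(x)\le\psi(y)$ forces $\gamma_k\le g(x)\le\gamma_l$, and then

$$\hat c^Tx\le\psi(y)-t\gamma_k=\hat c^Tx^k\le\varphi(\gamma_l)+\delta .$$

This proves (6).

Let $h,h'\in\ker A$ satisfy $|h|,|h'|\le y$. Change their signs if necessary so that $\psi(h)\le0$ and $\psi(h')\le0$. By (6), the points $y$, $y+h$ and $y+h'$ belong to $S(\gamma_l)$. Thinness gives $|h_ih'_j-h_jh'_i|<\alpha$ for all $i,j$, and the definition of $S(\gamma_l)$ gives $|\hat c^Th|\le\delta$. By homogeneity, (2) holds, and $|\hat c^Th|\le\delta\|h\|_y$ for every $h\in\ker A$ supported in $\operatorname{supp}y$.

Proposition 1 now joins $x^k$ to $x^l$ in at most $4m+2$ steps. Each point $z$ of this walk satisfies (3), and therefore

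$$|\hat c^Tz-\hat c^Tx^k|\le\delta M+\delta\le1 .$$

The first points of the blocks have decreasing costs in $[0,\hat c^Tx^0]$. This gives the stated bounds on the cost. $\square$

## 5 Polynomial pivot sequences

We return to an arbitrary program $(\mathcal{LP})$. Given distinct extreme points $x$ and $x'$, the construction is as follows.

1. Delete the columns outside $\operatorname{supp}x\cup\operatorname{supp}x'$. At most $2m$ columns remain.
2. Scale these columns and choose $\bar c,R,\Gamma$ so that (A1) and (A2) hold for both $x^0=x$ and $x^0=x'$.
3. Choose $\xi$ satisfying the hypotheses of Proposition 3 for both points. By Proposition 2, a random $\xi$ does so with probability at least $1/2$.
4. Follow the walk from $x$ to $\hat x$, and then the reverse of the walk from $x'$ to $\hat x$.
5. Undo the scaling, restore the deleted variables at value zero, and apply Lemma 1.

By (1), the number of pivots is

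$$O\!\left(m^{17}R^6\,\Gamma(\Gamma+R)/\epsilon^8\right).\tag{7}$$

The two theorems differ only in Step 2.

**Theorem 1** *Let $B,B'$ be feasible bases of $(\mathcal{LP})$ with solutions $x,x'$, and let $\epsilon\in(0,1]$. There is a sequence of $O(m^{25}/\epsilon^8)$ pivots from $B$ to $B'$ in which every basic solution satisfies*

$$z\ge-\epsilon\,(x+x').$$

**Proof.** If $x=x'$, Lemma 1 suffices. Otherwise, scale the remaining columns so that $x+x'=\mathbf 1$, and take

$$\bar c=\mathbf 1,\qquad\Gamma=2m,\qquad R=2m+1 .$$

Each endpoint has at most $m$ nonzero entries, all at most one, so (A1) holds. Condition (A2) is immediate. The inequality $z\ge-\epsilon\mathbf 1$ becomes $z\ge-\epsilon(x+x')$ in the original variables, and (7) gives the bound. $\square$

Geometrically, the sequence uses vertices of the arrangement of the original constraint hyperplanes. It stays inside the dilation of $X$ by the factor $1+2\epsilon$ about the midpoint of $x$ and $x'$.

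When $X$ is bounded, as assumed by Emine et al. (2021), we can also control the objective.

**Theorem 2** *Suppose that $X$ is bounded, and let $\Delta_j=\max\{x_j:x\in X\}$. Let $B$ be a feasible basis with a nonoptimal solution $x$, let $B^*$ be an optimal basis with solution $x^*$, and let $\epsilon\in(0,1]$. There is a sequence of $O(m^{19}/\epsilon^{10})$ pivots from $B$ to $B^*$ whose basic solutions satisfy $z^k_j\ge-\epsilon\Delta_j$ for all $j$ and $k$, and*

$$c^Tz^l\le c^Tz^k+\epsilon\,(c^Tx-c^Tx^*)\qquad\text{for all }k\le l .$$

**Proof.** Use the construction with $x'=x^*$, and scale the remaining columns so that $\Delta_j=1$. Let $s\ge0$ be the slack vector of an optimal dual solution, expressed in the scaled variables. Then $s^Tz=c^Tz-c^Tx^*$ whenever $Az=b$. Take

$$\Lambda=\frac{9m}{\epsilon},\qquad\bar c=\frac{\Lambda}{s^Tx}\,s,\qquad\Gamma=\Lambda+m,\qquad R=1 .$$

Conditions (A1) and (A2) hold at both endpoints. Proposition 3 gives the feasibility bound, and (7) gives the number of pivots.

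On the first part of the walk, $\hat c^Tz$ never exceeds an earlier value by more than $2$. On the second part, $\hat c^Tz\le\hat c^Tx^*+1\le m+1$. On both parts, $\hat c^Tz\ge-1$. Thus

$$\hat c^Tz^l\le\hat c^Tz^k+m+2\qquad\text{for all }k\le l .$$

Each point has at most $m$ nonzero entries, of absolute value at most $3$, so $|\xi^Tz|\le3m$. It follows that

$$\bar c^T(z^l-z^k)\le7m+2\le9m=\epsilon\Lambda .$$

Multiplying by $s^Tx/\Lambda$ gives the stated inequality. $\square$

Theorem 1 also gives a bound for exactly feasible paths. Unlike the bound of Kitahara and Mizuno (2013), it allows arbitrarily small positive basic variables.

**Corollary 1** *Let $0<\eta\le\Delta$. Suppose that every infeasible basic solution has an entry smaller than $-\eta$. Then any two feasible bases whose solutions have entries at most $\Delta$ are joined by $O(m^{25}(\Delta/\eta)^8)$ pivots through feasible bases.*

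**Proof.** Apply Theorem 1 with $\epsilon=\eta/(2\Delta)$. Every basic solution in the sequence is at least $-\eta\mathbf 1$, and is therefore feasible. $\square$

## 6 Numerical examples

The first example shows how a tolerance shortens a path. For even $N$, consider the regular polygon

$$u\cos(2\pi k/N)+v\sin(2\pi k/N)\le1,\qquad k=0,\dots,N-1,$$

with the slacks as variables. Two opposite extreme points are $N/2$ edges apart, and their slack vectors sum to $2\cdot\mathbf 1$.

Lines $k$ and $k+s$ meet at distance $1/\cos(\pi s/N)$ from the center. The corresponding basis meets the tolerance of Theorem 1 if $s=1$ or if this distance is at most $1+2\epsilon$. Using the largest such $s<N/2$ gives $\lceil(N/2-1)/s\rceil+1$ pivots, as reported in Table 1.

**Table 1: Pivots between opposite extreme points**

| $N$ | Feasible bases only | $\epsilon=10^{-4}$ | $\epsilon=10^{-2}$ |
|---|---|---|---|
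| 100 | 50 | 50 | 10 |
| 1000 | 500 | 85 | 9 |
| 10000 | 5000 | 81 | 9 |

The second example shows why a short path in a perturbed program does not imply Theorem 1. For $0<\eta<1$, take

$$0\le u\le1,\qquad0\le v\le1,\qquad v+\eta^2u\le1+\eta .$$

Consider the basis in which $v\le1$ and the last constraint are tight. If the bound $v\le1$ is relaxed to $v\le1+\eta-\eta^2/2$, this basis is feasible, with $u=1/2$. In the original program it gives $u=1/\eta$. The smaller the perturbation, the larger the true violation.

## 7 Summary of results and future research

Any two feasible bases of a linear program are joined by a number of pivots polynomial in $m$ and $1/\epsilon$, provided each variable may fall below zero by $\epsilon$ times the sum of its two endpoint values. For bounded programs, with the tolerance measured against the ranges of the variables, an optimal basis is reached by a polynomial sequence that is monotone up to $\epsilon$ times the initial gap.

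Two questions remain. First, the construction uses the target basis and a nonconstructive coupling, and its pivots need not obey the usual pricing and ratio tests. It would be useful to find a local pivot rule with a comparable guarantee.

Second, the dependence on $\epsilon$ is polynomial. For rational data, a tolerance that is exponentially small in a polynomial of the input length forces exact feasibility. Replacing $1/\epsilon$ by $\log(1/\epsilon)$ in Theorem 1 would therefore bound the diameter of every rational polyhedron by a polynomial in its input length.
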